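\documentclass[prl,aps,twocolumn,nofootinbib]{revtex4}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\ip}[2]{\langle #1|#2 \rangle}
\newcommand{\ket}[1]{|#1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Lx}{\protect\overleftarrow{X}}
\newcommand{\Rx}{\protect\overrightarrow{X}}

\begin{document}

\title{Occam's Quantum Razor, Shortened: How square roots of the future simplify the proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A model of a stochastic process may have to remember more about the past than the future will ever reveal. Gu, Wiesner, Rieper and Vedral showed, for stationary processes with finitely many causal states, that whenever the best classical predictive model does so, a quantum model generates the same statistics with less entropy. We give a shorter proof. The memory holds the square root of the conditional density of the future, and the dynamics is an explicit weighted shift. One change of variables verifies the dynamics, and the saving follows because orthogonal nonnegative functions have disjoint supports. The proof needs no synchronization, no analysis of merging transitions and no equations or limits for the overlaps of memory states. It applies to every stationary process with a discrete alphabet and finite statistical complexity.
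\end{abstract}

\maketitle

\section{Introduction}

Occam's razor asks a model to keep no more of the past than it needs. Take a coin in a box that is shaken gently before each observation. To predict it, we remember which face was last seen. Yet someone shown every later observation could not say for certain what we had remembered, since either face may precede any future. Part of our memory is never used.

Gu, Wiesner, Rieper and Vedral~\cite{gu12} turned this observation into a theorem about stationary processes with finitely many causal states. If the entropy $C_\mu$ of the best classical predictive model exceeds the information $\mathbf{E}$ shared by past and future, then some quantum model has entropy $C_q<C_\mu$, and stays within $C_q$ as it runs.

Their proof passes through an \emph{irreversibility condition}: $C_\mu>\mathbf{E}$ exactly when two states of the classical model can merge on a common output. The direction they need takes four lemmas and two imported facts. One fact is a formula for $C_\mu-\mathbf{E}$. The other is synchronization, the property that a long output record nearly determines the current state. A merger then makes two quantum states overlap, and a separate protocol addresses the entropy during operation.

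Later work improved the models. Mahoney \emph{et al.} and Riechers \emph{et al.}~\cite{mahoney16,riechers16} exploited mergers after longer words. Binder, Thompson and Gu~\cite{binder18} made the dynamics unitary, which accounts cleanly for the entropy during operation. Their states are implicit: one solves equations for the overlaps, then reconstructs the states and the unitary. Liu \emph{et al.}~\cite{liu18} write the solution as a sum over infinite futures, and argue its convergence by synchronization. The shortest construction we know, by Sundar \emph{et al.}~\cite[App.~D]{sundar26}, chooses vectors that realize the limiting overlaps of finite futures, and serves a different entropy bound.

In this article we write the states and dynamics of that unitary model in closed form, and read the whole theorem off the two formulas. The ingredients have a history. Square roots of future statistics appear in the works above and in Refs.~\cite{elliott18,yang18}. Our weighted shifts are adjoints of operators familiar from representations of the Cuntz algebra~\cite{dutkay14}. That $C_\mu>\mathbf{E}$ leaves two causal states with overlapping futures is a known explanation of the quantum advantage~\cite[App.~C]{chen26}, and the fact that a label readable from both past and future contributes its full entropy to $\mathbf{E}$ is used in Ref.~\cite{sundar26}. Our contribution is a representation in which this explanation becomes a complete proof, with the irreversibility condition and the existence problem for the states both removed.

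\section{Results}

\textbf{Framework and notation.} Let $(X_t)_{t\in\mathbb{Z}}$ be a stationary process over a finite or countable alphabet $\Sigma$. Its past is $\Lx=\ldots X_{-2}X_{-1}$, its future is $\Rx=X_0X_1\ldots$, and its excess entropy is the mutual information $\mathbf{E}=I(\Lx:\Rx)$. Write $\Omega$ for the set of futures and $P$ for the law of $\Rx$. For $r\in\Sigma$ and $w\in\Omega$, let $rw$ be $r$ followed by $w$. For measurable $A\subseteq\Omega$, let $rA=\{rw:w\in A\}$.

As in Ref.~\cite{gu12}, the entropy of a simulator is that of its state averaged over pasts. Outputs are released and then measured outside the simulator. We count an output register as part of the simulator until its release.

\textbf{Optimal classical models.} Two pasts belong to the same \emph{causal state} if they give the same conditional law to the future. The optimal classical predictive model, the $\epsilon$-machine, stores only the causal state $\mathbf{S}$, which is a function of $\Lx$~\cite{crutch89,shalizi01}. We assume that $\mathbf{S}$ takes finitely or countably many values $j$, with probabilities $p_j>0$, and that the statistical complexity
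\begin{equation}
C_\mu=H(\mathbf{S})=-\sum_j p_j\log p_j
\end{equation}
is finite. This includes the finite-state setting of Ref.~\cite{gu12}. We do not assume ergodicity.

Let $P_j$ be the law of the future given $\mathbf{S}=j$, and let $T_j^r=P_j(r\Omega)$ be the probability of emitting $r$ from $j$. After this emission, the remaining future has law $A\mapsto P_j(rA)/T_j^r$. The next causal state therefore depends only on $j$ and $r$, and we call it $j\cdot r$. By stationarity it is distributed like the present one. In symbols,
\begin{equation}\label{eq:machine}
P_j(rA)=T_j^r\,P_{j\cdot r}(A),\qquad
p_k=\sum_{j,r:\ j\cdot r=k}p_jT_j^r .
\end{equation}
Here and below, any term with $T_j^r=0$ is read as zero.

\textbf{Quantum models that store the future.} Since $p_jP_j\le P$, each $P_j$ has a density with respect to $P$. We encode causal state $j$ as the nonnegative unit vector
\begin{equation}\label{eq:states}
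\psi_j=\sqrt{dP_j/dP}\ \in L^2(\Omega,P).
\end{equation}
The memory $\mathcal{M}$ is the closed span of these vectors, so its dimension is at most the number of causal states. Its input state and entropy are
\begin{equation}
\rho=\sum_j p_j\ket{\psi_j}\bra{\psi_j},\qquad C_q=-\tr\,\rho\log\rho .
\end{equation}

To produce an output, the model splits the first symbol off the future it holds. Let $b_r(w)=\Pr(X_{-1}=r\,|\,\Rx=w)$, and define
\begin{equation}\label{eq:shift}
\begin{split}
(K_r\phi)(w)&=\sqrt{b_r(w)}\;\phi(rw),\\
V\phi&=\sum_{r\in\Sigma}\ket{r}\otimes K_r\phi .
\end{split}
\end{equation}
At each time step the model applies $V$ and releases the first factor, to be measured in the basis $\ket{r}$.

This construction proves the theorem of Ref.~\cite{gu12}. Stationarity makes $V$ an isometry and leaves $\rho$ unchanged from step to step. If the $\psi_j$ were orthogonal, their supports would be disjoint, the future would reveal $\mathbf{S}$, and the classical model would waste nothing. The full proof is in Methods.

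\emph{Theorem:} Let a stationary process over a finite or countable alphabet satisfy $\mathbf{E}<C_\mu<\infty$. Started in $\psi_j$, the quantum model (\ref{eq:states})--(\ref{eq:shift}) generates outputs with law $P_j$. Its input entropy obeys $C_q<C_\mu$, and its entropy equals $C_q$ throughout its operation.

\textbf{The irreversibility condition as a consequence.} The proof never asks whether states merge. The criterion of Ref.~\cite{gu12} can instead be recovered afterwards, again without synchronization (see Methods).

\emph{Corollary:} If the stationary process has finitely many causal states, then $C_\mu>\mathbf{E}$ if and only if there are states $j\ne k$ and a symbol $r$ with $T_j^r,T_k^r>0$ and $j\cdot r=k\cdot r$.

\textbf{The example of the perturbed coin.} Suppose each shake flips the coin with probability $q$, where $0<q<1$ and $q\neq 1/2$. The causal state is the last output, so $C_\mu$ is one bit and $j\cdot r=r$. We have $T_j^r=1-q$ for $r=j$, and $T_j^r=q$ otherwise. Only the first symbol $w_0$ of a future carries information about the preceding one:
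\begin{equation}
\psi_j(w)=\sqrt{2\,T_j^{w_0}},\qquad b_r(w)=T_r^{w_0}.
\end{equation}
Let $e_r$ be $\sqrt2$ times the indicator function of $\{w_0=r\}$. These two functions are orthonormal, and
\begin{equation}
\psi_j=\sqrt{1-q}\,e_j+\sqrt{q}\,e_{1-j},\qquad Ve_r=\ket{r}\otimes\psi_r .
\end{equation}
The general formula thus returns the qubit states of Ref.~\cite{gu12}. Both functions are positive everywhere, since either face may precede any future. The eigenvalues of $\rho$ are $\frac12\pm\sqrt{q(1-q)}$, and $C_q$ is less than one bit.

\section{Discussion}

The hypothesis $C_\mu>\mathbf{E}$ concerns the entire future, whereas the states of Ref.~\cite{gu12} look one step ahead. The irreversibility condition and synchronization serve to carry the hypothesis from the first setting to the second. States defined on entire futures make that passage unnecessary.

The obstacle to using such states is that the formal sum $\sum_w\sqrt{P_j(w)}\ket{w}$ is meaningless when each infinite future has probability zero. The constructions in Refs.~\cite{binder18,liu18,sundar26} work with overlaps instead, and recover vectors and dynamics from them. Taking densities with respect to $P$ gives the vectors at once, and no overlap has to be computed. The only analytic tool this requires is the existence of densities and conditional probabilities, which the definition of a causal state already presupposes.

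We make no claim that the model is optimal among quantum models; complex phases can lower the entropy further~\cite{liu18}. Nor does the proof say anything about a strict saving when $C_\mu$ is infinite. It would be interesting to know which processes with $\mathbf{E}<C_\mu=\infty$ give $\rho$ finite entropy.

\section{Methods}

\textbf{Proof of the Theorem.} We make four observations.

\begin{enumerate}
\item $V$ is an isometry, and $K_r\psi_j=\sqrt{T_j^r}\,\psi_{j\cdot r}$.

\textbf{Proof:} By the definition of $b_r$, and because $X_{-1}\Rx$ has law $P$,
\begin{align}
\int_A|K_r\phi|^2dP
&=\int_{\{X_{-1}\Rx\in rA\}}|\phi(X_{-1}\Rx)|^2\,d\!\Pr\nonumber\\
&=\int_{rA}|\phi|^2dP. \label{eq:key}
\end{align}
Taking $A=\Omega$ and summing over $r$ gives $\|V\phi\|=\|\phi\|$. For $\phi=\psi_j$, the right side is $P_j(rA)=T_j^r\int_A\psi_{j\cdot r}^2\,dP$ by (\ref{eq:machine}). Since $A$ is arbitrary, $(K_r\psi_j)^2=T_j^r\psi_{j\cdot r}^2$ almost everywhere. Take nonnegative square roots.

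\item The model has the correct statistics, and its entropy stays at $C_q$.

\textbf{Proof:} By observation 1, a memory in $\psi_j$ emits $r$ with probability $T_j^r$ and is left in $\psi_{j\cdot r}$. These are the transitions of the $\epsilon$-machine, so the output has law $P_j$. Before release, register and memory are in the state $V\rho V^\dagger$, which has entropy $C_q$ because $V$ is an isometry. After release, by (\ref{eq:machine}), the memory is in
\[
\sum_r K_r\rho K_r^\dagger=\sum_{j,r}p_jT_j^r\ket{\psi_{j\cdot r}}\bra{\psi_{j\cdot r}}=\rho .
\]

\item If $C_\mu>\mathbf{E}$, the $\psi_j$ are not pairwise orthogonal.

\textbf{Proof:} Suppose they are. As they are nonnegative, the sets $A_j=\{\psi_j>0\}$ are disjoint up to $P$-null sets. Also $P_j(A_j)=1$. Almost surely, then, $\mathbf{S}$ is the unique $j$ with $\Rx\in A_j$. So $\mathbf{S}$ is a function of the future as well as of the past, and data processing gives $\mathbf{E}\ge I(\mathbf{S}:\mathbf{S})=C_\mu$.

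\item If the $\psi_j$ are not pairwise orthogonal, then $C_q<C_\mu$.

\textbf{Proof:} This is the textbook fact~\cite{nielsen00} also used in Ref.~\cite{gu12}; we include a proof that covers countably many states. Put $B=\sum_j\sqrt{p_j}\ket{\psi_j}\bra{j}$. Then $\rho=BB^\dagger$ has the same nonzero eigenvalues as $G=B^\dagger B$, whose entries are $G_{jk}=\sqrt{p_jp_k}\,\ip{\psi_j}{\psi_k}$. Jensen's inequality for the strictly concave function $\eta(t)=-t\log t$ gives
\[
\bra{j}\eta(G)\ket{j}\le\eta(G_{jj})=\eta(p_j),
\]
with equality only if $\ket{j}$ is an eigenvector of $G$. Since $G$ is not diagonal, some inequality is strict. Summing over $j$ and using $C_\mu<\infty$ gives $C_q<C_\mu$.
\end{enumerate}

Observations 2, 3 and 4 together are the Theorem. $\square$

\textbf{Unitary implementation.} Like any isometry, $V$ can be run as a unitary with a pure ancilla. Give the output register an extra blank level $\ket{\bot}$. By observation 1, $V$ maps $\mathcal{M}$ into $\ell^2(\Sigma)\otimes\mathcal{M}$, which is orthogonal to $\ket{\bot}\otimes\mathcal{M}$. Exchanging $\ket{\bot}\otimes\phi$ with $V\phi$ for each $\phi\in\mathcal{M}$, and fixing all vectors orthogonal to these, is therefore unitary. Attaching a blank register and evolving unitarily leave the entropy unchanged, so it is $C_q$ within each step as well as between steps.

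\textbf{Proof of the Corollary.} We show that each of the two conditions holds exactly when some pair of the $\psi_j$ overlaps.

If $C_\mu>\mathbf{E}$, observation 3 gives an overlap. Conversely, Bayes' rule gives $\Pr(\mathbf{S}=j\,|\,\Rx=w)=p_j\psi_j(w)^2$, so an overlap implies $H(\mathbf{S}|\Rx)>0$. The future depends on the past only through $\mathbf{S}$, and hence $\mathbf{E}=I(\mathbf{S}:\Rx)=C_\mu-H(\mathbf{S}|\Rx)<C_\mu$.

For the merging condition, apply observation 1 repeatedly to obtain
\begin{equation}\label{eq:words}
\ip{\psi_j}{\psi_k}=\sum_{u\in\Sigma^L}\sqrt{P_j(u)P_k(u)}\,\ip{\psi_{j\cdot u}}{\psi_{k\cdot u}} .
\end{equation}
Here $P_j(u)$ is the probability of emitting the word $u$ from $j$, and $j\cdot u$ is the state reached. All terms are nonnegative, so the case $L=1$ shows that a merger gives an overlap.

Now suppose there is an overlap but no merger. Choose $j\neq k$ with the largest overlap $m>0$. Choose $L$ so that $P_j$ and $P_k$ differ on words of length $L$, which is possible because the causal states are distinct. Without mergers, $j\cdot u\ne k\cdot u$ for every word $u$ that both states can emit. Then (\ref{eq:words}) and the strict Cauchy--Schwarz inequality give
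\[
m\le m\sum_{u\in\Sigma^L}\sqrt{P_j(u)P_k(u)}<m,
\]
a contradiction. $\square$

The Corollary also recovers the conclusion for the particular states $\ket{S_j}=\sum_r\sqrt{T_j^r}\ket{r}\ket{j\cdot r}$ of Ref.~\cite{gu12}. With finitely many causal states and $C_\mu>\mathbf{E}$, a merger makes two of them overlap, so observation 4 applies to them. The argument of observation 2 applies with the isometry $\ket{r}\ket{k}\mapsto\ket{r}\ket{k}\ket{S_k}$, provided the flag $\ket{k}$ is released along with the output, as in Ref.~\cite[App.~A]{sundar26}.

\end{document}
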